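# Finite Termination and Trade Complexity of Pairwise Resource Allocation with Selfish, Nonsatiated Agents and Three or More Resources

Claude

*Autonomous unpublished manuscript*

We study $M$ selfish agents who exchange $k\ge3$ resources in pairs along the edges of a connected network $G$. Their costs are continuously differentiable and strictly quasiconvex. The set of Pareto improvements of the initial allocation is compact, and on this set one resource is desired by everyone. We prove that every Pareto improvement is then reached exactly by finitely many trades that hurt nobody. If every agent gains in the end, each trade can be made strictly beneficial to both parties. For fixed $k$ and a bounded condition number of the indifference surfaces, the worst-case number of trades is $\Theta(M+\sqrt{Mc(G)})$ on every connected network, where $c(G)$ is the spread constant. This is $\Theta(M)$ on stars, square grids and complete networks, and $\Theta(M^{3/2})$ on paths and cycles. The trades are planned with global information. With two resources, some strict Pareto improvements cannot be reached at all.

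## 1. Introduction and Motivation

Pairwise updates are a standard tool for large resource allocation problems, since they are local and preserve the coupling constraint. Yu and Wang [1] observed that applications such as the reallocation of bandwidth quotas impose a further rule: no user will accept a step that makes him worse off. They designed a randomized coordinate descent (RCD) method that obeys this rule. In their experiments, the limit of the method is random and depends strongly on the network. They closed by asking how the sampling of pairs could be designed to narrow the efficiency loss caused by selfishness.

Behind this question lie three more basic ones, which concern all pairwise methods for selfish agents:

(1) Which allocations can be reached when every step needs the consent of two neighbors?

(2) Can they be reached exactly, or only in the limit?

(3) How many steps are needed on a given network?

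The classical theory of bilateral exchange proves convergence to *some* Pareto optimum; see Feldman [2], Flåm [3], and Deride, Jofré and Rockafellar [4], and see Goldman and Starr [5] for the relation between pairwise and Pareto optimality. The closest results on reaching a *prescribed* optimum are those of Schecter [6] and Bottazzi [7], in which many agents trade simultaneously in continuous time. Liao and Zhu [8] obtain prescribed optima as equilibria of a market game. Cassese and Pin [9] study how network weights select the limit of a continuous-time process. Finite sequences of bilateral trades appear in Ostroy and Starr [10], but those trades need not benefit the traders. Finite-time gossip [11] concerns averaging and involves no preferences.

The goal of this paper is to answer all three questions for $k\ge3$ resources and smooth, strictly convex, nonsatiated preferences (Assumption 1).

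First, every Pareto improvement is reached in finitely many trades on any connected network (Theorem 1). In particular, pairwise trades attain the best social cost available to a central planner who may not hurt anybody. Thus the restriction to pairs of neighbors causes no efficiency loss, provided the trades are chosen as well as the pairs.

Second, under a curvature bound (Assumption 2), we determine the worst-case number of trades on every connected network, up to a factor depending only on $k$ and the condition number (Theorems 2 and 3). The bound contains no accuracy parameter. In the worst case, reaching a prescribed optimum exactly takes the same order of trades as reducing the gap function of [1] by a factor of four.

The proof uses trades that leave both parties indifferent. We show that two adjacent edges suffice to perform any indifferent exchange among their three agents. This allows the unspent gains from trade to be stored on one edge and carried through the network, which turns the problem into one of vehicle routing. For identical quadratic costs, indifferent trades are the elastic collisions of Kac's model [12]. A similar contrast between dimensions two and three occurs in the reconfiguration of polygons [13].

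The paper is organized as follows. Section 2 formulates the problem and Section 3 presents the method. Section 4 proves the main theorems. Section 5 gives examples on the role of the hypotheses, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm. We write $u\preceq v$ if $u_m\le v_m$ for all $m$, and $u\prec v$ if all these inequalities are strict. Constants in $O(\cdot)$ are absolute.

## 2. Problem Formulation

The agents $1,\dots,M$, with $M\ge2$, are the vertices of a connected graph $G$. Agent $m$ has a cost function $f_m$ on an open convex set $U_m\subseteq\mathbb R^k$. As in [1], the total endowment is translated to zero, and the multiobjective problem is

$$
\min F(X)=[f_1(x_1),\dots,f_M(x_M)]^T,\qquad X\in\mathscr C=\Big\{X\in\prod_mU_m:\ \sum_mx_m=0\Big\}.
$$

A *trade* is a change $X\to X^+$ in $\mathscr C$ that affects only the two ends of one edge and satisfies $F(X^+)\preceq F(X)$. It is *strict* if both of their costs decrease, and *neutral* if neither cost changes. Neutral trades are reversible. Every iteration of the RCD method of [1] is a trade.

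Fix an initial allocation $X^0\in\mathscr C$. Trades never leave the set

$$
\mathscr L=\{Y\in\mathscr C:\ F(Y)\preceq F(X^0)\}.
$$

Let $N(X^0,Y)$ be the least number of trades leading from $X^0$ to $Y$. Following [1], define the social cost, its best individually rational value, and the gap by

$$
h(X)=\sum_mf_m(x_m),\qquad h^\dagger(X)=\min_{Y\in\mathscr C,\ F(Y)\preceq F(X)}h(Y),\qquad v^\dagger=h-h^\dagger .
$$

We single out one resource and write $x_m=(z_m,t_m)\in\mathbb R^d\times\mathbb R$, where $d=k-1$. The vector $Z=(z_1,\dots,z_M)$ lies in $H=\{Z:\sum_mz_m=0\}$. We write $Z^0$ and $Z^Y$ for the vectors belonging to $X^0$ and $Y$. **Except in Example 1, we assume $k\ge3$.**

The network enters through two quantities. Call $g\in\mathbb R^M$ *1-Lipschitz* if $|g_i-g_j|\le1$ on every edge. For $\delta\in\mathbb R^M$ with zero sum, let

$$
\|\delta\|_G=\max\{g^T\delta:\ g\text{ is 1-Lipschitz}\}.
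$$

By linear programming duality, this is the least cost of transporting the negative part of $\delta$ to its positive part in the graph distance. For $Z\in H$, let $\|Z\|_G$ be the sum of these costs over the $d$ resources. Next, let

$$
S(G)=\max\Big\{\|g\|:\ g\text{ is 1-Lipschitz},\ \sum_mg_m=0\Big\}.
$$

Then $S(G)=\sqrt{Mc(G)}$, where $c(G)$ is the spread constant of Alon, Boppana and Spencer [14]. The Cauchy–Schwarz inequality gives

$$
\|Z\|_G\le\sqrt d\,S(G)\,\|Z\|.\tag{1}
$$

## 3. The Neutral Trade Method

### 3.1. Assumptions and Preliminaries

**Assumption 1.**

(i) Each $f_m$ is continuously differentiable and strictly quasiconvex: $f_m(\lambda x+(1-\lambda)x')<\max\{f_m(x),f_m(x')\}$ for $x\ne x'$ and $0<\lambda<1$.

(ii) The set $\mathscr L$ is compact.

(iii) $\partial_tf_m(x_m)<0$ for every $m$ and every $X\in\mathscr L$.

Condition (iii) says that everybody wants more of the last resource. Costs need not be linear in that resource, and there are no side payments. The assumption covers, for instance, Cobb–Douglas exchange economies with positive endowments. It is in force throughout Sections 3 and 4.

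**Lemma 1.** *Let $c\preceq F(X^0)$ be such that $\mathscr L_c=\{X\in\mathscr C:F(X)\preceq c\}$ is nonempty. Define*

$$
\phi_m(z)=\inf\{t:(z,t)\in U_m,\ f_m(z,t)\le c_m\},\qquad \Phi(Z)=\sum_m\phi_m(z_m).
$$

*Let $\Omega=\{Z\in H:\Phi(Z)\le0\}$, and let $\Omega_m$ be its projection on the $m$-th block.*

*(a) We have $\mathscr L_c=\{X:\sum_mx_m=0,\ t_m\ge\phi_m(z_m)\text{ for all }m\}$. On this set, $f_m(x_m)=c_m$ if and only if $t_m=\phi_m(z_m)$.*

*(b) The set $\Omega$ is compact and convex. Each $\phi_m:\mathbb R^d\to(-\infty,\infty]$ is convex, continuously differentiable near $\Omega_m$, and strictly convex on $\Omega_m$.*

*Proof.* Quasiconvexity gives the implication

$$
f_m(x')\le f_m(x)\ \Longrightarrow\ \nabla f_m(x)^T(x'-x)\le0.\tag{2}
$$

Taking $x=x_m^0$ shows that $\phi_m$ has an affine lower bound. It is convex because the sublevel sets of $f_m$ are convex.

Let $U_m^-=\{x\in U_m:\partial_tf_m(x)<0\}$. By (2), every point of $U_m$ vertically below a point of $U_m^-$ has a strictly larger cost. Together with continuity, this shows that

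$$
c_m-f_m(z,t)\ \text{ and }\ t-\phi_m(z)\ \text{ have the same sign on }U_m^-.\tag{3}
$$

Let $\mathscr L'$ be the convex set on the right side in (a). By (3) and Assumption 1(iii), $\mathscr L_c=\mathscr L'\cap\prod_mU_m^-$. Thus $\mathscr L_c$ is a nonempty, compact and relatively open subset of the connected set $\mathscr L'$, and the two sets coincide. With (3), this proves (a).

Given $Z\in\Omega$ and an agent $m$, put $t_i=\phi_i(z_i)$ for all $i$, and give the remainder $-\Phi(Z)$ to an agent other than $m$. The result lies in $\mathscr L_c$. Hence $\Omega$ is the projection of $\mathscr L_c$, and for $z\in\Omega_m$ the point $(z,\phi_m(z))$ lies in $U_m^-$ and has cost $c_m$. The implicit function theorem and (3) give the differentiability claim.

Finally, an interior point of a chord between two such points is the $m$-th bundle of an allocation in $\mathscr L_c$, and its cost is less than $c_m$. By (a), it lies strictly above the graph of $\phi_m$. □

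From now on $c=F(X^0)$ unless stated otherwise. The set $\Sigma=\{Z\in H:\Phi(Z)=0\}$ parametrizes the allocations with $F(X)=F(X^0)$. Two points of $\Sigma$ that differ on a single edge are related by a neutral trade. We often use the following consequence of Lemma 1: *every ray in $H$ that starts in $\Omega$ has a last point in $\Omega$, and this point belongs to $\Sigma$.*

Let $Z^\circ$ minimize $\Phi$ on $H$, and put $E=-\Phi(Z^\circ)$. This is the distributable surplus of Allais [15]. If $E=0$, then $\mathscr L=\{X^0\}$ and no trade is needed. We therefore assume $E>0$, which means that $X^0$ is not Pareto optimal.

The next condition is used only to count trades.

**Assumption 2.** There are $0<\sigma\le L$ such that, for all $m$ and all $z,z'\in\Omega_m$,

$$
\frac\sigma2\|z'-z\|^2\le\phi_m(z')-\phi_m(z)-\nabla\phi_m(z)^T(z'-z)\le\frac L2\|z'-z\|^2.\tag{4}
$$

We put $\kappa=L/\sigma$ and $R=\sqrt{2E/\sigma}$. Then $\Omega$ lies in the ball of radius $R$ about $Z^\circ$.

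*Remark 1.* Suppose, as in the strongly convex case of [1], that each $f_m$ is $\sigma_f$-strongly convex with $L_f$-Lipschitz gradient. Let $-\partial_tf_m\ge\gamma_0>0$ and $\|\nabla f_m\|\le\gamma_1$ on $\mathscr L$. For $x,x'$ on the graph of $\phi_m$, the middle term of (4) equals

$$
\big[f_m(x')-f_m(x)-\nabla f_m(x)^T(x'-x)\big]\big/|\partial_tf_m(x)|.
$$

Since $1+\|\nabla\phi_m\|^2\le(\gamma_1/\gamma_0)^2$, Assumption 2 holds with $\kappa=(L_f/\sigma_f)(\gamma_1/\gamma_0)^3$.

### 3.2. Three Agents

The following lemma is the core of the method. It is the only place where $k\ge3$ is used.

**Lemma 2.** *Let $\{i,j\}$ and $\{j,l\}$ be distinct edges. Any two points of $\Sigma$ that agree outside $\{i,j,l\}$ are joined by finitely many neutral trades on these edges. Under Assumption 2, at most $28\kappa$ trades are needed.*

*Proof.* Keep the other agents fixed. Let $\bar Z$ minimize $\Phi$ over the resulting affine subspace of $H$, and put $e=-\Phi(\bar Z)$. If $e=0$, the two points coincide, so let $e>0$. Define

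$$
\psi_m(u)=\phi_m(\bar z_m+u)-\phi_m(\bar z_m)-\nabla\phi_m(\bar z_m)^Tu,\qquad\chi(u)=\psi_j(-u).
$$

The three gradients at $\bar Z$ are equal. In the coordinates $a=z_i-\bar z_i$ and $b=z_l-\bar z_l$, the equation $\Phi=0$ therefore becomes

$$
Q(a,b):=\psi_i(a)+\chi(a+b)+\psi_l(b)=e.
$$

A neutral trade changes $a$ alone or $b$ alone while keeping $Q=e$. Any two solutions with $a=0$ are one trade apart. By reversibility, it suffices to reach $a=0$ from an arbitrary solution.

Put $A(a)=Q(a,0)$ and $B(b)=Q(0,b)$. Since $\chi$ is convex and $\chi(0)=0$,

$$
A(a)+B(b)\le Q(a,b)\quad\text{if one of }a,b\text{ is a nonnegative multiple of the other.}\tag{5}
$$

Now suppose that $a,b$ are nonzero, point in opposite directions, and satisfy $A(a),B(b)\le e$. With $\lambda=\|a\|/(\|a\|+\|b\|)$, we have $a+b=\lambda a+(1-\lambda)b$ and $0=(1-\lambda)a+\lambda b$. Adding the two convexity inequalities for $\chi$ gives

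$$
J(a,b):=A(a)+B(b)-Q(a,b)=\chi(a)+\chi(b)-\chi(a+b)>0.\tag{6}
$$

Under Assumption 2, the same computation gives $J(a,b)\ge\sigma\|a\|\|b\|$.

*Step 1: reaching $A(a)\le e$.* Suppose that $A(a)>e$ and $B(b)>e$. By convexity, $a^T\nabla_aQ+b^T\nabla_bQ\ge e$ at the current point. By symmetry, say $a^T\nabla_aQ\ge e/2$.

The function $s\mapsto Q((1-s)a,b)$ starts at $e$, has negative initial slope, and exceeds $e$ at $s=1$. It therefore returns to $e$ at some $s\in(0,1)$. Replace $a$ by $(1-s)a$.

At some point of the traversed segment, $a^T\nabla_aQ$ vanishes. Since $\nabla Q$ is uniformly continuous on the compact set $\{Q\le e\}$, the length of this segment is bounded below by a positive constant. Each such trade lowers $\|a\|+\|b\|$ by that length, so only finitely many occur.

Under Assumption 2, we have $0\le-se/2+Ls^2\|a\|^2$. The trade thus lowers $\|a\|^2$ by $(2s-s^2)\|a\|^2\ge e/(2L)$. Since $\|a\|^2+\|b\|^2\le2e/\sigma$, at most $4\kappa$ such trades occur.

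Afterwards $A(a)\le e$ or $B(b)\le e$. If only the second inequality holds, then $b\ne0$. We replace $a$ by a nonnegative multiple $a'$ of $b$ with $Q(a',b)=e$, and (5) gives $A(a')\le e$.

*Step 2: reaching $a=0$.* Let $a\ne0$ and $A(a)\le e$. The compact convex set $K=\{b:Q(a,b)\le e\}$ contains $0$. Since $a^T\nabla\chi(a)>0$, we have $Q(a,-sa)<e$ for small $s>0$. Hence $K$ has interior points, and $\partial K=\{b:Q(a,b)=e\}$. This boundary is connected because $d\ge2$.

The boundary contains a nonnegative multiple $b^+$ of $a$ and a negative multiple $b^-$ of $a$. By (5), $B(b^+)<e$. If $B(b^-)\ge e$, connectedness gives a point $b^*\in\partial K$ with $B(b^*)=e$. We then finish with the two trades

$$
(a,b)\to(a,b^*)\to(0,b^*).
$$

If $B(b^-)<e$, we perform the *round*

$$
(a,b)\to(a,b^-)\to(a',b^-),
$$

where $a'$ is a positive multiple of $b^-$ with $Q(a',b^-)=e$. By (5) and (6),

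$$
e-A(a')\ \ge\ B(b^-)\ =\ e-A(a)+J(a,b^-).\tag{7}
$$

We then repeat Step 2 from $a'$.

Suppose that there are infinitely many rounds, and let $(a_n,b_n)$ be the middle point of the $n$-th round. By (7), $B(b_n)$ is positive and increasing, and $\sum_nJ(a_n,b_n)\le e$. A cluster point $(a,b)$ thus has $b\ne0$ and $J(a,b)=0$. By (6), $a=0$.

On the other hand, convexity gives $a_n^T\nabla_aQ(a_n,b_n)\ge e-B(b_n)>0$. Since $b_n$ is a negative multiple of $a_n$, we get $b_n^T\nabla_aQ(a_n,b_n)<0$. In the limit, $b^T\nabla\chi(b)\le0$, which is impossible for $b\ne0$. Hence the number of rounds is finite.

Under Assumption 2, write $A=A(a)$ and $B=B(b^-)$. Since $A\le L\|a\|^2$ and $B\le L\|b^-\|^2$, equation (7) gives

$$
B-(e-A)\ge\sqrt{AB}/\kappa .
$$

Dividing by $\sqrt B+\sqrt{e-A}\le2\sqrt B$ and using (7) again, we obtain

$$
\sqrt{e-A(a')}-\sqrt{e-A}\ \ge\ \sqrt A/(2\kappa).
$$

Write $A=e\cos^2\theta$ with $0\le\theta<\pi/2$. By concavity of the sine, each round increases $\theta$ by at least $1/(2\kappa)$. There are thus at most $\pi\kappa$ rounds. Joining two solutions takes at most $2(4\kappa+1+2\pi\kappa+2)+1\le28\kappa$ trades. □

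### 3.3. The Algorithm

A *route of length $T$* consists of points $Z_0,\dots,Z_T\in\Omega$ and a walk $v_0,\dots,v_T$ in $G$ such that $Z_n-Z_{n-1}$ vanishes outside $\{v_{n-1},v_n\}$. Idle steps, with $Z_n=Z_{n-1}$, are allowed. Routes can be reversed. Two routes with a common endpoint in $\Omega$ can be joined with fewer than $M$ idle steps.

The function $\Phi$ may rise and fall along a route. The next lemma shows that selfish agents can nevertheless follow it, by keeping the unspent surplus on the current edge.

**Lemma 3.** *If $Z_0,Z_T\in\Sigma$ are joined by a route of length $T$, then they are joined by finitely many neutral trades. Under Assumption 2, at most $28\kappa T$ trades are needed.*

*Proof.* Put $W_0=Z_0$ and $W_T=Z_T$. For $0<n<T$, follow a ray from $Z_n$ in a direction supported on $\{v_{n-1},v_n\}$ to a point $W_n\in\Sigma$. Consecutive points $W_n,W_{n+1}$ differ only on one edge or on two adjacent edges. One trade suffices in the first case, and Lemma 2 applies in the second. □

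It remains to distribute the gains.

**Lemma 4.** *For every $Y\in\mathscr L$, there is $X'\in\mathscr C$ with $F(X')=F(X^0)$ from which $Y$ is reached by $M-1$ trades. If $F(Y)\prec F(X^0)$ and $X'$ is reached from $X^0$ by $n$ trades, then $Y$ is reached from $X^0$ by at most $n+M-1$ strict trades.*

*Proof.* Fix a spanning tree, in which agent $m$ has degree $n_m$. We work backward from $Y$ and use each tree edge once.

Let $X^+$ be the current allocation and $\{i,j\}$ the next edge. Form $c$ from $F(X^+)$ by adding $(f_m(x_m^0)-f_m(y_m))/n_m$ to the entries $m=i,j$. Apply Lemma 1 with this $c$. A ray supported on $\{i,j\}$ leads from the $z$-part of $X^+$ to a point with $\Phi=0$. That point gives an allocation $X$ with $F(X)=c$. By Lemma 1(a), $X$ agrees with $X^+$ outside $\{i,j\}$, so $X\to X^+$ is a trade. After $M-1$ steps we obtain $X'$. If $F(Y)\prec F(X^0)$, all these trades are strict.

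For the second claim, let $\mathscr R_n$ be the set reached from $X^0$ by at most $n$ strict trades. Suppose that $X$ lies in the closure of $\mathscr R_n$, and that $X\to X+\Delta$ is a trade with $\Delta\ne0$. For $0<\lambda<1$, the trade $X\to X+\lambda\Delta$ is strict by Assumption 1(i). The same transfer is a strict trade from all allocations near $X$. Hence $X+\Delta$ lies in the closure of $\mathscr R_{n+1}$.

By induction, there are points $\tilde X\in\mathscr R_n$ arbitrarily close to $X'$. The small vector $X'-\tilde X$ is a sum of small transfers on the tree edges. Add these transfers to the $M-1$ final trades. The modified trades remain strict and lead from $\tilde X$ exactly to $Y$. □

The method is summarized as follows.

> **Algorithm 1: Neutral trade method.** Input: $X^0$ and a target $Y\in\mathscr L$.
>
> 1. Construct $X'$ from $Y$ by Lemma 4, and let $Z'$ be its $z$-part.
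> 2. Find routes from $Z^0$ to $Z^\circ$ and from $Z^\circ$ to $Z'$, and join them.
> 3. Convert the joined route into neutral trades by Lemma 3.
> 4. Execute these trades, followed by the $M-1$ trades from $X'$ to $Y$.

## 4. Termination and Complexity Analysis

### 4.1. Finite Termination: Quasiconvex Case

**Theorem 1.** *Let $k\ge3$, let $G$ be connected, and let Assumption 1 hold. Every $Y\in\mathscr L$ is reached from $X^0$ by finitely many trades. If $F(Y)\prec F(X^0)$, all the trades can be chosen strict.*

*Proof.* By Lemmas 3 and 4, it suffices to find a route from any $Z\in\Sigma$ to $Z^\circ$.

Since $Z$ does not minimize $\Phi$, the gradients $\nabla\phi_m(z_m)$ are not all equal. As $G$ is connected, they differ across some edge. A small transfer on that edge leads to a point $\hat Z$ with $\Phi(\hat Z)<0$.

The segment from $\hat Z$ to $Z^\circ$ has a neighborhood in $H$ that is contained in $\Omega$. Write $Z^\circ-\hat Z$ as a sum of transfers on the edges of a spanning tree. Perform these transfers scaled by $1/n$, and do so $n$ times. For large $n$, all intermediate points lie in $\Omega$. Inserting idle steps gives a route. □

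In particular, $h^\dagger(X^0)$ is attained in finitely many trades. No method that hurts nobody can attain a lower social cost.

*Remark 2.* A Walrasian allocation that changes every agent's bundle satisfies $F(Y)\prec F(X^0)$, by strict quasiconvexity. It is therefore reached by finitely many strict trades. A related question is recorded as unanswered in [4]: whether utility-raising bilateral barters *at the equilibrium prices* can carry out the Walrasian exchange. Theorem 1 settles the variant in which the terms of trade are free. It does not address fixed prices.

### 4.2. Number of Trades: Bounded Condition Number

We first cut a displacement into small deliveries. Splitting a tour into packets and matching the packets is a standard device in capacitated vehicle routing; see Chalasani and Motwani [16].

**Lemma 5.** *Every nonzero $V\in H$ is produced by transfers along a walk of length at most $14dM+4\|V\|_G$, with one resource transferred at each step. The walk splits into consecutive stages, with net displacements $\Delta_1,\dots,\Delta_n$ summing to $V$, such that:*

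*(a) $\|\sum_j\theta_j\Delta_j\|\le\|V\|\max_j\theta_j$ for all $\theta_j\ge0$;*

*(b) at every moment, the displacement accumulated within the current stage involves one resource and has $\ell_1$ norm at most $2$.*

*Proof.* Fix a closed tour of length at most $2M$ that visits every vertex. We treat the resources one after another. Let $\delta\ne0$ be the part of $V$ belonging to one resource. Put $\nu=\lceil\|\delta\|_1/2\rceil$ and $\mu=\|\delta\|_1/(2\nu)\le1$.

Order the vertices by their first visit. In this order, cut the negative mass of $\delta$ into $\nu$ packets of mass $\mu$, splitting the mass at a vertex when necessary. The packets occupy arcs $I_1,\dots,I_\nu$ of the tour, of total length at most $2M$. The positive mass gives arcs $I'_1,\dots,I'_\nu$ in the same way.

An optimal transport plan induces a doubly stochastic matrix $(\pi_{ab})$ between the packets, with

$$
\mu\sum_{a,b}\pi_{ab}\operatorname{dist}(I_a,I'_b)\le\|\delta\|_G .
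$$

If $\nu\ge2$, then $\mu\ge1/2$. If $\nu=1$, the only distance is at most $M$. By Birkhoff's theorem, a doubly stochastic matrix is a convex combination of permutation matrices. In either case, some permutation $\tau$ therefore satisfies

$$
\sum_a\operatorname{dist}(I_a,I'_{\tau(a)})\le M+2\|\delta\|_G .
$$

A carrier now follows the tour. In stage $a$, it collects packet $a$ along $I_a$, goes to the start of $I'_{\tau(a)}$, unloads along that arc, and returns to the end of $I_a$. The rest of the tour is appended to the last stage. The load counts as part of the holding of the vertex where the carrier stands, so each step is a transfer across one edge. The total length is at most

$$
2M+\sum_a\big(2|I_a|+3|I'_{\tau(a)}|+2\operatorname{dist}(I_a,I'_{\tau(a)})\big)\le14M+4\|\delta\|_G .
$$

Property (b) holds because a stage moves mass $\mu\le1$. Property (a) holds because every nonzero entry of $\Delta_j$ has the sign of the corresponding entry of $V$. □

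These deliveries cannot be made at full size from a point of $\Sigma$, because no surplus is yet available to pay for carrying a load. The next lemma lets the loads grow with the surplus collected so far.

**Lemma 6.** *Under Assumption 2, every $Z\in\Sigma$ is joined to $Z^\circ$ by a route of length*

$$
O\Big(\sqrt\kappa\,\log(2\kappa)\,\big(kM+\|Z-Z^\circ\|_G/R\big)\Big).
$$

*Proof.* Translate and rescale so that $Z^\circ=0$, $R=\sigma=1$, $L=\kappa$ and $\Phi(0)=-1/2$. Then $\Omega$ lies in the unit ball.

For $W\in\Omega$ and $\xi\in H$, put $q_W(\xi)=\Phi(W)+\nabla\Phi(W)^T\xi+\frac\kappa2\|\xi\|^2$. We claim that

$$
q_W(\xi)\le0\ \Longrightarrow\ W+\xi\in\Omega\ \text{ and }\ \Phi(W+\xi)\le q_W(\xi).\tag{8}
$$

Indeed, let $\xi\ne0$. Then $q_W(s\xi)<0$ for $0<s<1$. Also, either $\Phi(W)<0$ or $\nabla\Phi(W)^T\xi<0$, so the last point $W+s\xi$ of the ray in $\Omega$ has $s>0$. At that point, (4) gives $0\le q_W(s\xi)$. Hence $s\ge1$, and (8) follows from (4).

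Let $P=\nabla\Phi(Z)$, with entry $p_{m,r}$ for agent $m$ and resource $r$. Put

$$
\rho=\max_{r,i,j}(p_{i,r}-p_{j,r}),\qquad\eta=\frac1{8\kappa},\qquad\epsilon=\frac1{200\kappa}.
$$

By convexity, $P^TZ\ge1/2$. In particular, $\rho>0$.

*Phase 1: a first surplus.* Choose a resource $r$ and a simple path $v_0,\dots,v_\ell$ such that the numbers $a_s=p_{v_s,r}$ satisfy $a_0-a_\ell=\rho$. Let $u_s=\max\{a_s,\dots,a_\ell\}$. This sequence is nonincreasing, with $u_0=a_0$ and $u_\ell=a_\ell$. In step $s$, transfer $\eta(u_0-u_s)$ units of resource $r$ from $v_{s-1}$ to $v_s$.

After $n$ steps, the displacement $\xi$ equals $-\eta(u_{s-1}-u_s)$ at $v_{s-1}$ for $1\le s\le n$, and $\eta(u_0-u_n)$ at $v_n$. If $u_{s-1}>u_s$, then $a_{s-1}=u_{s-1}$. Moreover, $a_n\le u_n$. Therefore

$$
P^T\xi\le-\eta\sum_{s=1}^n(u_{s-1}-u_s)(u_{s-1}-u_n)\le-\frac\eta2(u_0-u_n)^2,
\qquad\|\xi\|^2\le2\eta^2(u_0-u_n)^2 .
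$$

Thus $q_Z(\xi)\le0$ throughout this phase. The final displacement $\xi_0$ satisfies $P^T\xi_0\le-\eta\rho^2/2$ and $\|\xi_0\|\le\sqrt2\,\eta\rho$.

*Phase 2: growing the surplus.* Apply Lemma 5 to $V=-Z$. Define

$$
w_j=\max\{0,-P^T\Delta_j\},\qquad s_0=\rho,\qquad s_j=s_{j-1}+w_j .
$$

A zero-sum displacement in one resource with $\ell_1$ norm at most $2$ has inner product at most $\rho$ with $P$ in absolute value. Hence $w_j\le\rho$. Also, $\sum_jw_j\ge P^TZ\ge1/2$.

Execute stage $j$ with all its transfers multiplied by $\theta_j$, where $\theta_j=\epsilon s_j$ if $w_j>0$ and $\theta_j=0$ otherwise. Consider any moment of stage $j$. Write $s=s_{j-1}$, and let $\xi$ be the total displacement from $Z$. We have $\theta_j\le2\epsilon s$ and $\sum_{i<j}s_iw_i\ge(s^2-\rho^2)/2$. Lemma 5 then gives

$$
P^T\xi\le-\frac\eta2\rho^2-\frac\epsilon2(s^2-\rho^2)+2\epsilon s\rho,\qquad\|\xi\|\le\sqrt2\,\eta\rho+5\epsilon s .
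$$

Using $2s\rho\le s^2/4+4\rho^2$, we obtain

$$
q_Z(\xi)\le\Big(-\frac\eta2+\frac{9\epsilon}2+2\kappa\eta^2\Big)\rho^2+\Big(-\frac\epsilon4+25\kappa\epsilon^2\Big)s^2\le-\frac\epsilon8s^2 .
$$

By (8), the route stays in $\Omega$. In the last stage, $s\ge\sum_jw_j\ge1/2$, because $\rho$ is at least the last $w_j$. The endpoint $\hat Z$ thus satisfies

$$
\Phi(\hat Z)\le-\beta,\qquad\beta=\epsilon/32=1/(6400\kappa).
$$

So far the route has $O(kM+\|Z\|_G)$ steps. Each step moves a single resource, by at most $\sqrt2$ units since $\Omega$ lies in the unit ball. Consequently, $\|\hat Z\|_G=O(kM+\|Z\|_G)$.

*Phase 3: moving to the center.* Let $\hat P$ be the projection of $\nabla\Phi(\hat Z)$ on $H$. Applying (8) with $\xi=-\hat P/\kappa$ and using $\Phi\ge-1/2$ gives $\|\hat P\|\le\sqrt\kappa$. By (8) again, $\Omega$ contains the ball in $H$ of radius $r_0=\beta/(2\sqrt\kappa)$ about $\hat Z$, and the ball of radius $r_1=1/\sqrt\kappa$ about $0$. By convexity, it contains the ball of radius

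$$
r(\lambda)=r_0+\lambda(r_1-r_0)
$$

about $(1-\lambda)\hat Z$, for $0\le\lambda\le1$.

If $\hat Z\ne0$, apply Lemma 5 to $V=-\hat Z$. From $(1-\lambda)\hat Z$, execute the whole walk scaled by $\theta=\min\{r(\lambda)/3,\,1-\lambda\}$. The displacement never exceeds $3\theta$ in norm, so this pass stays in $\Omega$. It increases $\lambda$ by $\theta$.

Start at $\lambda=0$ and repeat. Every pass except the last multiplies $r(\lambda)$ by $1+(r_1-r_0)/3\ge1+1/(6\sqrt\kappa)$. Since $r_1/r_0=12800\kappa$, we reach $\lambda=1$ after $O(\sqrt\kappa\log(2\kappa))$ passes. Each pass has $O(kM+\|Z\|_G)$ steps. □

**Theorem 2.** *Let $k\ge3$, let $G$ be connected, and let Assumptions 1 and 2 hold. There is an absolute constant $C$ such that, for every $Y\in\mathscr L$,*

$$
\begin{aligned}
N(X^0,Y)&\le C\kappa^{3/2}\log(2\kappa)\Big(kM+\frac{\|Z^0-Z^\circ\|_G+\|Z^Y-Z^\circ\|_G}{R}\Big)\\
&\le C\kappa^{3/2}\log(2\kappa)\big(kM+2\sqrt k\,S(G)\big).
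\end{aligned}\tag{9}
$$

*If $F(Y)\prec F(X^0)$, the same bounds hold with strict trades.*

*Proof.* Suppose that two points of $\Omega$ differ by a transfer $u\in\mathbb R^d$ across an edge. Their distance is $\sqrt2\|u\|\le2R$. Hence

$$
\|u\|\le\sqrt2R,\quad\text{and their distance in }\|\cdot\|_G\text{ is at most }\sqrt{2d}\,R.\tag{10}
$$

The point $Z'$ in Algorithm 1 therefore satisfies $\|Z'-Z^Y\|_G\le\sqrt{2d}\,RM$. Apply Lemma 6 to $Z^0$ and to $Z'$, and then apply Lemmas 3 and 4. This gives the first inequality and its strict version. The second inequality follows from (1). □

### 4.3. Lower Bound on Every Network

**Theorem 3.** *Let $k\ge3$ and let $G$ be any connected graph.*

*(a) There is an instance satisfying Assumptions 1 and 2 with $\kappa=1$ in which at least $(M+S(G))/8$ trades are needed to reach any $X$ with $v^\dagger(X)\le v^\dagger(X^0)/4$.*

*(b) Let $f_m(z,t)=g_m(z)-t$ on $\mathbb R^k$ satisfy Assumptions 1 and 2. Let $Y\in\mathscr L$ be Pareto optimal, with $y_m\ne x_m^0$ for all $m$. Then, up to factors depending only on $k$ and $\kappa$,*

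$$
N(X^0,Y)\asymp M+\frac{\|Z^0-Z^Y\|_G}{\|Z^0-Z^Y\|}.
$$

*Proof.* (a) Take $f_m(z,t)=\frac12\|z\|^2-t$ on $\mathbb R^k$, and $t_m^0=0$. Both assumptions hold, with $\sigma=L=1$, $Z^\circ=0$ and $R=\|Z^0\|$. Moreover, $v^\dagger(X)=\frac12\|Z\|^2$. The task is thus to halve $\|Z\|$. We give two initial vectors, both supported on the first resource.

First, let the initial holdings be a vector $g$ that attains $S=S(G)$. Then $\sum_mg_mz_{m,1}$ must fall from $S^2$ to at most $S^2/2$. By (10), one trade changes this sum by at most $\sqrt2S$. At least $S/4$ trades are needed.

Second, let $n=2\lfloor M/2\rfloor$ agents hold $+1$ or $-1$, with equally many of each sign, and let any remaining agent hold $0$. At least $3n/4$ of the $n$ agents must trade. This takes at least $3n/8\ge M/4$ trades.

The larger of the two bounds is at least $(M+S)/8$.

(b) For these costs, changing $c$ changes $\Phi$ only by a constant. Since $Y$ is Pareto optimal, Lemma 1 with $c=F(Y)$ shows that $Z^Y$ minimizes $\Phi$. Thus $Z^Y=Z^\circ$, and (4) gives

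$$
R/\sqrt\kappa\le\|Z^0-Z^Y\|\le R .
$$

The upper bound now follows from (9). For the lower bound, every agent must trade, so $N\ge M/2$. By (10), we also have $N\ge\|Z^0-Z^Y\|_G/(\sqrt{2d}\,R)$. □

For fixed $k\ge3$ and bounded $\kappa$, Theorems 2 and 3 show that the worst-case number of trades on $G$ is

$$
\Theta\big(M+S(G)\big).
$$

A graph of diameter $D$ has $S(G)\le D\sqrt M/2$. The order is therefore $M$ whenever $D=O(\sqrt M)$. This includes square grids and the complete and central coordinator networks of [1]. On a path or a cycle, the centered distance from an end vertex or from any vertex, respectively, has norm of order $M^{3/2}$. The order on these networks is thus $M^{3/2}$.

### 4.4. Reachability in Probability

Theorem 1 also describes the random limit of a method that uses no planning. Consider the following pairwise process, similar in spirit to the bidding process of [17]. In each iteration, independently choose an edge according to fixed positive probabilities and draw a standard Gaussian transfer in $\mathbb R^k$. Execute the transfer if it is a strict trade.

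**Theorem 4.** *Let $k\ge3$, let $G$ be connected, and let Assumption 1 hold. The process converges almost surely to a Pareto optimal point of $\mathscr L$. Every neighborhood of every Pareto optimal $Y\in\mathscr L$ contains the limit with positive probability.*

*Proof.* The convergence argument is standard. If $X\in\mathscr L$ is not Pareto optimal, then Lemma 1 and Theorem 1, with initial point $X$, show that a strict trade is available at $X$. Hence, for some $\epsilon>0$, each visit to a certain neighborhood of $X$ lowers $h$ by at least $\epsilon$ with probability at least $\epsilon$. Since $h$ is bounded on $\mathscr L$, this neighborhood is almost surely visited finitely often.

Countably many such neighborhoods cover the nonoptimal points. Almost surely, all cluster points are therefore Pareto optimal. They have the same cost vector, so they coincide by strict quasiconvexity.

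Now let $O$ be a neighborhood of $Y$. Since $\mathscr L_{F(Y)}=\{Y\}$, compactness gives $\epsilon>0$ with

$$
\{X\in\mathscr L:F(X)\preceq F(Y)+\epsilon\mathbf 1\}\subseteq O .
$$

Move $Y$ slightly toward the allocation with bundles $(z_m^\circ,\phi_m(z_m^\circ)+E/M)$. This gives $Y'$ with $F(Y')\prec F(X^0)$ and $F(Y')\prec F(Y)+\epsilon\mathbf 1$. By Theorem 1, finitely many strict trades lead to $Y'$. All sufficiently close transfers on the same edges are also strict trades, and they end at a point with $F\prec F(Y)+\epsilon\mathbf 1$. The process begins with such transfers with positive probability, and its limit then lies in $O$. □

## 5. Examples

The following examples are computed exactly. They show the role of three of the hypotheses.

**Example 1 (two resources).** Let $k=2$, $M=4$ and $f_m(z,t)=z^2/2-t$. A trade preserves $z_i+z_j$ and does not increase $z_i^2+z_j^2$. The two new values thus lie between the old ones, and $\max_mz_m$ never increases.

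Start from $Z^0=(1,1,-1,-1)$, and let $Z^Y=(\frac32,-\frac12,-\frac12,-\frac12)$. Since $\|Z^Y\|^2=3$ and $\|Z^0\|^2=4$, the last resource can be divided so that every agent gains $1/8$. This strict Pareto improvement cannot be reached, or even approached, on the complete network.

**Example 2 (satiation).** On a path with three vertices, let $f_m(x)=\|x\|^2$ and $X^0=(u,0,-u)$ with $u\ne0$. The allocation $0$ is a Pareto improvement, but the middle agent refuses every nonzero transfer. Assumption 1(iii) therefore cannot simply be dropped.

**Example 3 (condition number).** On the same path, let $f_2=\frac12\|z\|^2-t$ and $f_1=f_3=\frac\kappa2\|z\|^2-t$. In the notation of Lemma 2,

$$
Q(a,b)=\frac{\kappa+1}2\big(\|a\|^2+\|b\|^2\big)+a^Tb .
$$

On $\{Q=e\}$ we have $|a^Tb|\le e/\kappa$. A neutral trade thus changes $\frac{\kappa+1}2\|a\|^2$ by at most $2e/\kappa$. Moving from $(a,b)=(u,0)$ to $(0,u)$ at unchanged costs allows only neutral trades, and this quantity must fall from $e$ to $0$. At least $\kappa/2$ trades are needed. Hence Lemma 2 has the optimal order, and the factor $\kappa^{3/2}\log(2\kappa)$ in (9) cannot be replaced by $o(\kappa)$.

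## 6. Discussion and Concluding Remarks

With at least three resources and under Assumption 1, pairwise consent on a connected network permits exactly the outcomes that unanimous consent permits. The advantage of the central coordinator seen in the experiments of [1] is, in this setting, not forced by the network. The network determines only how many trades are needed. For fixed $k$ and bounded condition number, the worst case is of order $M+S(G)$.

Our bounds count trades, and not messages or arithmetic operations. Algorithm 1 plans its trades with global information, and Theorem 4 gives no rate. It would be useful to know whether a protocol with local information can come close to the optimal count. The exact joint dependence on $k$, $\kappa$ and $G$ also remains open. This matters because $\kappa$ is measured over all of $\mathscr L$ and may grow with $M$ in a given family of economies.

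## Data Availability

The results are theoretical and rely on no data.
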